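# No Spurious Local Minima in Low-Rank Adaptation of $L$-Layer Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) fine-tunes a network by adding a trainable low-rank product to each frozen weight matrix. Existing guarantees against spurious local minima linearize the network, assume restricted convexity or isometry, or require a large adapter rank. We analyze the nonlinear problem with a trained linear head and none of these conditions. For multilayer perceptrons of any depth with a smooth increasing activation, $m$ linearly independent inputs and width $n\ge m$, we prove that every local minimum is global. This holds for almost every choice of frozen weights, for all labels and for every adapter rank, including rank one. The threshold $n\ge m$ is sharp. When the rank is small relative to the width, every non-global critical point is a strict saddle, and the same holds for wide causal transformers. Gradient descent therefore almost surely has no non-global limit. With weight decay it converges, and its squared loss is at most proportional to the decay on the head. The proof uses the genericity of the frozen weights to show that the adapters can break any linear dependence among the features.

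## 1 Introduction

LoRA (Hu et al., 2022) is a standard way to adapt a pretrained network to a small dataset. It replaces a weight matrix $W$ by $W+BA$, freezes $W$, and trains the thin factors $A$ and $B$. For classification and regression, a new output head is trained as well. The objective is non-convex both because of the factorization and because adapters in different layers interact through nonlinear activations.

Jang et al. (2024) handled the factorization. They showed that the linearized network has no spurious local minima once the rank is of order $\sqrt m$, where $m$ is the number of examples. Linearization, however, removes the interaction between layers. Later analyses replace it with other structural conditions (Section 2). Width alone does not resolve the matter, since fully trained wide networks can have spurious local minima (Ding et al., 2022). This leaves the following question:

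> *Is the loss landscape of LoRA benign for a deep nonlinear network, however far the adapters move its features?*

In this paper, we answer the question for networks with a trained linear head. We start from an idea of Chen et al. (2025), who study full training at infinite width. There, each trained matrix is a random matrix plus a finite-rank update. The random part keeps the features linearly independent, so the head can be stationary only when the error vanishes. A LoRA network has the same structure at finite width. Its features can become dependent, but we show that the frozen part makes every such dependence unstable. Our contributions are as follows.

- For multilayer perceptrons (MLPs) of width $n\ge m$, every local minimum is global, at all depths and ranks (Theorem 4.4). The statement fails whenever $1\le r<n<m$, where $r$ is the rank.
- Every non-global critical point is a strict saddle for MLPs with $n\ge m+r(L-1)$ and for wide causal transformers (Theorem 4.5). The condition is an *upper* bound on the rank. For MLPs it is necessary up to a factor of two in the width.
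- Convergent gradient descent almost surely reaches a global minimum (Corollary 4.6). With weight decay, convergence need not be assumed (Theorem 4.7).

**Notation.** We write $\operatorname{col}X$ for the column space of $X$, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. Norms of vectors and parameters are Euclidean. $D_W$ and $D_\theta$ denote partial Jacobians, and $\partial_v$ is the derivative in the adapter direction $v$. "Smooth" means $C^\infty$, and "almost every" (a.e.) refers to Lebesgue measure.

## 2 Related Work

**Landscape of LoRA.** Jang et al. (2024) treat a linearized model with $c$ outputs, weight decay and a small generic perturbation, and require $r(r+1)/2>mc$. Kim et al. (2025) avoid linearization by assuming restricted strong convexity and smoothness. They show that a second-order stationary point is either global or has high rank and large magnitude. Nguyen-Chi et al. (2026) exploit the finite-rank map induced by frozen activations, and show that stationary points of a perturbed objective are rank-deficient above a rank threshold. Zhang et al. (2026) exclude spurious minima under a restricted isometry condition and rank over-parameterization.

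Table 1 compares the hypotheses. Our results need no linearization, curvature condition or lower bound on the rank. They do need a trained head and $n\ge m$, so they do not contain these earlier theorems.

*Table 1: Landscape guarantees for LoRA.*

| Work | Main hypothesis | Rank | Conclusion |
|---|---|---|---|
| Jang et al. | Linearized network | $r\gtrsim\sqrt{mc}$ | No spurious minima |
| Kim et al. | Restricted strong convexity | At least the optimal rank | Global, or high-rank and large |
| Nguyen-Chi et al. | Finite-rank bottleneck | Above a threshold | Rank-deficient stationary points |
| Zhang et al. | Restricted isometry | Over-parameterized | No spurious minima |
| **This paper (MLP)** | Generic frozen weights, trained head, $n\ge m$ | **Any** | No spurious minima |

**Landscape of wide networks.** Gori and Tesi (1992) and Nguyen and Hein (2017) prove optimality of critical points that satisfy rank or non-degeneracy conditions. Li et al. (2022) exclude suboptimal basins when the last hidden layer has $m$ neurons, which still permits suboptimal local minima. Our theorems include the degenerate points. Moving along directions of constant loss to expose a descent direction is a familiar device; see Kawaguchi (2016).

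**Genericity.** Chen et al. (2025) prove linear independence of features along an infinite-width training trajectory. They do not study landscapes or LoRA. Soudry and Carmon (2016) use generic activation noise to control differentiable local minima of piecewise linear networks. Boumal et al. (2016) and Jang et al. (2024) use generic costs for factorized convex problems. In our argument the frozen weights play this role, so the objective needs no perturbation.

## 3 Preliminaries

Fix inputs $\xi_1,\dots,\xi_m$. Let $W$ collect the frozen parameters and $\theta$ the adapter factors. An adapted matrix is $\widetilde W=W+BA$, where $B$ has $r$ columns and $A$ has $r$ rows. The backbone produces features $X(W,\theta)\in\mathbb R^{n\times m}$, one column per input. With a head $a\in\mathbb R^{n\times c}$, the objective and the *error signal* are

$$F(a,\theta)=\mathcal L(X^\top a),\qquad \chi=\nabla\mathcal L(X^\top a)\in\mathbb R^{m\times c}.$$

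Here $\mathcal L$ is any convex $C^2$ function, and it carries the labels. If $\chi=0$, the outputs minimize $\mathcal L$, so the point is a global minimum.

A critical point is *second-order stationary* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise.

**MLP.** With $X^0=[\xi_1,\dots,\xi_m]\in\mathbb R^{d\times m}$ and arbitrary fixed biases $b^l$, set

$$H^l=\widetilde W^lX^{l-1}+b^l\mathbf 1^\top,\qquad X^l=\phi(H^l)\in\mathbb R^{n\times m},\qquad l=1,\dots,L.$$

All $L$ matrices are adapted, and $X=X^L$. The $k$-th columns are $h^l_k$ and $x^l_k$.

**Causal transformer.** Each input is a sequence of $T$ tokens from a finite vocabulary. The state $z_t\in\mathbb R^n$, with $n\ge3$, starts as a token embedding plus a position embedding. Let $\nu(z)=z/\sqrt{\epsilon+\|z\|^2/n}$ with $\epsilon>0$. Each of the $L$ blocks applies

$$z_t\leftarrow z_t+\sum_hO_h\sum_{i\le t}p_{hti}V_h\nu(z_i),\qquad\text{then}\qquad z_t\leftarrow z_t+U\phi\big(M\nu(z_t)+b\big).$$

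The weights $p_{hti}$ are the softmax over $i\le t$ of $\langle Q_h\nu(z_t),K_h\nu(z_i)\rangle$. Heads have dimension $\kappa$ and are stacked into $Q,K,V,O\in\mathbb R^{n\times n}$. Also $U,M^\top\in\mathbb R^{n\times N}$. The feature of a sequence is $\nu(z_T)$ after the last block.

All six matrices of blocks $2,\dots,L$ are adapted. The embeddings and the first block are frozen. For this model $W$ includes the embeddings and biases.

## 4 Main Results

We first state the conditions on the data and the activation.

**Assumption 4.1 (MLP).** The inputs are linearly independent, and $\phi$ is smooth with $\phi'>0$.

**Assumption 4.2 (Transformer).** The sequences are distinct, $N\ge mT$, and $\phi$ is real analytic and not a polynomial.

**Remark 4.3.** Assumption 4.1 allows tanh, sigmoid and softplus. For these activations, merely distinct inputs become independent after one generic frozen layer of width at least $m$ (Lemma B.2). Assumption 4.2 also allows GELU and SiLU.

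Our first theorem places no condition on depth or rank.

**Theorem 4.4.** Consider the MLP under Assumption 4.1, with any $L\ge1$, any $r\ge1$, and $n\ge m$. For a.e. $W$ and every loss $\mathcal L$, every local minimum of $F$ satisfies $\chi=0$ and is therefore global.

The exceptional set of $W$ does not depend on the labels. It has probability zero whenever the pretrained weights have a density. This holds after adding arbitrarily small Gaussian noise. It also holds after finitely many SGD steps from Gaussian initialization on an analytic objective, for fixed batches and all but finitely many step sizes (Appendix C, Step 1).

For saddle points, define

$$R=\begin{cases}n-r(L-1)&\text{for the MLP},\\ n-(L-1)\big(\sqrt{3n\kappa}+\sqrt N+6r+2\big)&\text{for the transformer}.\end{cases}\tag{1}$$

The next three results apply to either model under its assumption.

**Theorem 4.5.** Suppose $R\ge m$. For a.e. $W$ and every loss $\mathcal L$, the Hessian at each critical point with $\chi\ne0$ has at least $R-m+1$ negative eigenvalues. In particular, every second-order stationary point is a global minimum.

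For a transformer with $N=4n$, the width conditions hold once $n$ exceeds an absolute constant times $mT+L^2\kappa+Lr$.

**Corollary 4.6.** In the setting of Theorem 4.5, let $\phi$ and $\mathcal L$ be analytic. For all but finitely many step sizes and a.e. initialization, if gradient descent on $F$ converges, its limit is a global minimum.

Weight decay removes the convergence hypothesis. Let

$$F_{\lambda,\mu}=F+\tfrac\lambda2\|\theta\|^2+\tfrac\mu2\|a\|^2 .$$

**Theorem 4.7.** Suppose $R>m(c+1)$. For a.e. $W$ and all $\lambda,C>0$, there is $\Gamma<\infty$ such that the following hold for every $\mu>0$ and every loss $\mathcal L\ge0$.

1. Every second-order stationary point of $F_{\lambda,\mu}$ in $\{F_{\lambda,\mu}\le C\}$ satisfies $\|\chi\|^2\le\Gamma\mu$.
2. If $\phi$ and $\mathcal L$ are analytic and the step size is small enough, gradient descent converges to such a point from a.e. initialization in $\{F_{\lambda,\mu}\le C\}$.

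For the squared loss $\frac12\|X^\top a-y\|^2$, the limiting training loss is thus at most $\Gamma\mu/2$.

Finally, the conditions on width, rank and genericity cannot be dropped.

**Theorem 4.8.** Consider the MLP under Assumption 4.1, with one output and the squared loss. In (a) and (b), let $\phi(h)=h+\frac12(1-\cos h)$, $X^0=I_m$ and $b^l=0$.

- **(a)** If $1\le r<n<m$ and $L\ge1$, there are labels and a nonempty open set of $W$ for which $F$ has a non-global local minimum.
- **(b)** If $L=1$, $n\ge m$ and $1\le r\le m-2$, there are labels and a matrix $W$ for which $F$ has a non-global local minimum.
- **(c)** If $r(L-1)\ge n$ and $m\ge2$, there are labels for which $F$ has a non-global second-order stationary point for a.e. $W$.

Part (c) includes full-rank adaptation of two or more layers. Increasing the rank can therefore destroy the strict saddle property.

## 5 Key Techniques and Analysis

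This section describes the obstacles and how the proof overcomes them. Complete proofs are in Appendices A–D.

### 5.1 Technical Challenges

Stationarity of the head reads $X\chi=0$. If the features were independent, we could conclude $\chi=0$, as Chen et al. (2025) do. Two things prevent this.

1. **Features can be dependent.** A landscape theorem must cover adapters chosen with knowledge of $W$. One rank-one adapter can already merge two inputs.
2. **The useful directions are frozen.** Changing $W$ would break a dependence, but training cannot change $W$. The adapters reach only a small set of matrix directions.

### 5.2 From Frozen Directions to Trainable Directions

Linear dependences are the zeros, with $\gamma\neq0$, of

$$\Phi(W;\theta,\gamma)=X(W,\theta)\gamma,\qquad\gamma\in\mathbb R^m .$$

Sard's theorem shows that for a.e. $W$, at *every* zero of $\Phi$,

$$\operatorname{range}D_W\Phi\subseteq\operatorname{range}D_\theta\Phi+\operatorname{col}X.\tag{2}$$

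Up to $\operatorname{col}X$, the adapters can disturb a dependence in every way that the frozen weights could. Inclusion (2) replaces the Gaussian conditioning of the infinite-width analysis, and it is uniform in $\theta$.

### 5.3 From Unstable Dependence to Descent

Suppose a critical point has a nonzero column $\gamma$ of $\chi$. Moving the head along $u\perp\operatorname{col}X$ leaves the outputs unchanged. A positive semidefinite Hessian must then have $u^\top D_\theta\Phi=0$, and (2) gives $u^\top D_W\Phi=0$.

This last equation says that the signal $u$, propagated backward, vanishes before it reaches a layer with independent features. We rule that out in two ways.

- For Theorem 4.5, each layer annihilates only a few dimensions, so some $u$ survives.
- For Theorem 4.4, whenever a layer annihilates the signal, a small change of its adapter restores the signal without changing any feature.

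## 6 Conclusion and Future Work

With generic frozen weights and a trained head, LoRA on a deep nonlinear MLP has no spurious local minima once the width reaches the sample size, and this threshold is sharp. At low rank the landscape also has the strict saddle property, as it does for wide causal transformers.

Several questions remain open. We give no convergence rate and no explicit $\Gamma$. The results on gradient descent cover the usual initialization $B=0$ only after an arbitrarily small random perturbation. The counterexample for $n<m$ uses one particular activation and an open set of weights, so more may be true for typical weights. Our proofs also do not cover a frozen head or ReLU activations.

## Impact Statement

This paper concerns the training objective of an existing method. It makes no claim about generalization and introduces no new models or data.

## Appendix A. Proofs of Theorems 4.4 and 4.5

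We use two classical facts throughout. The critical values of a smooth map between second-countable manifolds form a null set (Sard's theorem). The zero set of a nonzero real analytic function on $\mathbb R^p$ is null.

The proofs rest on three lemmas. The first is a variant of parametric transversality (Guillemin and Pollack, 1974) that needs no surjectivity hypothesis.

**Lemma A.1.** Let $\Psi:\mathbb R^p\times\mathbb R^s\to\mathbb R^k$ be smooth. For a.e. $w$, every $z$ with $\Psi(w,z)=0$ satisfies $\operatorname{range}D_w\Psi\subseteq\operatorname{range}D_z\Psi$.

*Proof.* For a nonempty set $I$ of output coordinates, define

$$\mathcal M_I=\{(w,z):\Psi_I(w,z)=0,\ D\Psi_I(w,z)\text{ is surjective}\}.$$

This is a smooth submanifold with tangent space $\ker D\Psi_I$. By Sard's theorem, a.e. $w$ is a regular value of all of the finitely many projections $\mathcal M_I\to\mathbb R^p$.

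Fix such a $w$ and let $\Psi(w,z)=0$. If $D\Psi=0$ there, the claim is trivial. Otherwise let $I$ index a basis of the rows of $D\Psi$. Then $(w,z)\in\mathcal M_I$ and $\ker D\Psi_I=\ker D\Psi$. By regularity, every $\dot w$ extends to a vector $(\dot w,\dot z)$ in this kernel. Hence $D_w\Psi\,\dot w=-D_z\Psi\,\dot z$. ∎

Apply the lemma to $\Phi$ with $z=(\theta,\gamma)$. Since $D_\gamma\Phi=X$, we obtain (2).

**Lemma A.2.** For either model and a.e. $W$, we have $\operatorname{rank}D_W\Phi\ge R$ for all $\theta$ and all $\gamma\ne0$.

*Proof.* The transformer is treated in Appendix B. For the MLP, take $W^2,\dots,W^L$ invertible. Choose $k$ with $\gamma_k\ne0$, and choose $g$ with $g^\top\xi_k=1$ and $g^\top\xi_i=0$ for $i\ne k$. For $e\in\mathbb R^n$, the derivative of $\Phi$ in the direction $\dot W^1=eg^\top$ is

$$\gamma_k\,\Lambda^L\widetilde W^L\cdots\Lambda^2\widetilde W^2\Lambda^1e,\qquad\Lambda^l=\operatorname{diag}\phi'(h_k^l).$$

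Each $\Lambda^l$ is invertible and each $\widetilde W^l$ with $l\ge2$ has corank at most $r$. The product has rank at least $n-r(L-1)$. ∎

From now on, $W$ lies in the full-measure set where (2) and Lemma A.2 hold and, for the MLP, $W^2,\dots,W^L$ are invertible. This set does not depend on $\mathcal L$.

Differentiation gives $\nabla_aF=X\chi$. The Hessian form in the direction $(\dot a,v)$ is

$$\nabla^2\mathcal L[\dot f,\dot f]+2\langle\dot a,(\partial_vX)\chi\rangle+\langle a,(\partial_v^2X)\chi\rangle,\qquad\dot f=X^\top\dot a+(\partial_vX)^\top a.\tag{3}$$

**Lemma A.3.** Let $(a,\theta)$ be a critical point, $\gamma$ a column of $\chi$, and $P$ the orthogonal projection onto $(\operatorname{col}X)^\perp$. The Hessian has at least $\operatorname{rank}(PD_W\Phi)$ negative eigenvalues.

*Proof.* Let $\gamma$ be column $j$, and let $q=\operatorname{rank}(PD_W\Phi)$. Since $X\gamma=0$, inclusion (2) gives $\operatorname{rank}(PD_\theta\Phi)\ge q$. We can therefore choose $u_1,\dots,u_q\perp\operatorname{col}X$ and $v_1,\dots,v_q$ such that the matrix with entries $u_i^\top(\partial_{v_{i'}}X)\gamma$ is the identity.

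For $s\in\mathbb R^q$, put $v=\sum_is_iv_i$ and $\dot a=-\tau\sum_is_iu_ie_j^\top$. Then $X^\top\dot a=0$, so (3) equals $\mathcal Q(s)-2\tau\|s\|^2$ for a quadratic form $\mathcal Q$ independent of $\tau$. For large $\tau$ this is negative definite. ∎

**Proof of Theorem 4.5.** Let $\gamma$ be a nonzero column of $\chi$. Since $X\gamma=0$, we have $\operatorname{rank}X\le m-1$. Lemma A.2 gives $\operatorname{rank}(PD_W\Phi)\ge R-m+1$, and Lemma A.3 concludes. ∎

**Proof of Theorem 4.4.** Suppose a local minimum has a nonzero column $\gamma$ of $\chi$, and fix $k$ with $\gamma_k\ne0$. Since $\operatorname{rank}X\le m-1<n$, there is a nonzero $u\perp\operatorname{col}X$.

Call a parameter point *equivalent* if it is a local minimum with the same head and the same $H^1,\dots,H^L$. All equivalent points share $X^0,\dots,X^L$ and $\chi$.

**Step 1: An identity at equivalent points.** Define backward signals

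$$\delta_i^L=\phi'(h_i^L)\odot u,\qquad\delta_i^{l-1}=\phi'(h_i^{l-1})\odot\widetilde W^{l\top}\delta_i^l .$$

At an equivalent point the Hessian is positive semidefinite, so Lemma A.3 gives $u^\top D_W\Phi=0$. The $W^l$ component of this equation is

$$\sum_{i=1}^m\gamma_i\,\delta_i^l\,(x_i^{l-1})^\top=0.\tag{4}$$

**Step 2: Passing one layer.** Suppose $\delta_k^l\ne0$ at some equivalent point. If $X^{l-1}$ had rank $m$, then (4) would force $\gamma_k\delta_k^l=0$. Hence $\operatorname{rank}X^{l-1}<m\le n$. In particular $l\ge2$, and there is a nonzero $p\perp\operatorname{col}X^{l-1}$.

We claim that $\delta_k^{l-1}\ne0$ at some equivalent point. Since $\phi'>0$, this is immediate if $\widetilde W^{l\top}\delta_k^l\ne0$.

Otherwise, invertibility of $W^l$ forces $\beta=B^{l\top}\delta_k^l\ne0$. Replace $A^l$ by $A^l+\varepsilon\beta p^\top$. Because $p^\top X^{l-1}=0$, no preactivation changes. A point sufficiently near a local minimum and with the same value is itself a local minimum, so the new point is equivalent for small $\varepsilon\neq0$. The vector $\delta_k^l$ is unchanged, and now

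$$\widetilde W^{l\top}\delta_k^l=\varepsilon\|\beta\|^2p\ne0 .$$

This proves the claim.

**Step 3: Induction.** We have $\delta_k^L\ne0$. Repeating Step 2 gives an equivalent point with $\delta_k^1\ne0$. But Step 2 showed that $\delta_k^l\ne0$ requires $l\ge2$, a contradiction. ∎

## Appendix B. Proof of Lemma A.2 for Transformers

We first bound the corank of a residual layer uniformly over its internal state.

**Lemma B.1.** Let $G:\mathbb R^p\to\mathbb R^{N\times n}$ be smooth. For a.e. $U\in\mathbb R^{n\times N}$, the matrix $I+UG(t)$ has corank at most $\sqrt p$ for every $t$.

*Proof.* Every $q$-dimensional subspace of $\mathbb R^n$ has a basis matrix $Y$ in which some $q$ rows form the identity. The other $q(n-q)$ entries are free. For each $q$ and each choice of rows, apply Lemma A.1 to

$$\Psi(U;t,Y)=Y+UG(t)Y\in\mathbb R^{n\times q}.$$

At a zero, $G(t)Y$ has rank $q$, so $D_U\Psi$ is surjective. For a.e. $U$, the derivative in $(t,Y)$ is then surjective too. This requires $p+q(n-q)\ge nq$, that is, $q^2\le p$. ∎

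The next lemma is the standard independence of ridge functions.

**Lemma B.2.** Let $\phi$ be analytic and not a polynomial, and let $y_1,\dots,y_s$ be distinct vectors. If $M$ has $N\ge s$ rows, the vectors $\phi(My_i+b)$ are linearly independent for a.e. $(M,b)$.

*Proof.* Choose $w$ such that the numbers $t_i=w^\top y_i$ are distinct. Suppose $\sum_ic_i\phi(\tau t_i+\beta)=0$ for all $\tau,\beta$. Differentiating $j$ times at $\tau=0$ gives $\phi^{(j)}(\beta)\sum_ic_it_i^j=0$. No derivative of $\phi$ vanishes identically, so all $c_i$ vanish by the Vandermonde determinant.

These $s$ functions of $(\tau,\beta)$ are thus independent, and some $s$ evaluation points give a nonsingular matrix. The corresponding minor is a nonzero analytic function of $(M,b)$. ∎

**Step 1: The first block separates prefixes.** By causality, the state at position $t$ depends only on the first $t$ tokens. We show that distinct prefixes have distinct states after the first attention layer, for a.e. $W$. As in Nikolaou et al. (2025), analyticity reduces this to finding one separating parameter value for each pair.

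If the lengths or the last tokens differ, take $O=0$ and embeddings that distinguish them.

Otherwise the prefixes have length $t$ and differ at some $i<t$. Number the vocabulary by positive integers and embed token $v$ as $ve_1$. Embed position $i$ as $e_2+e_3$ and all other positions as $e_3$. Let one head assign position $j$ the score $\tau\,\nu(z_t)_3\,\nu(z_j)_2$ and have $O_hV_h=e_1e_1^\top$. Set the other heads to zero.

As $\tau\to\infty$, attention concentrates on position $i$. The head's output tends to $ve_1/\sqrt{\epsilon+(v^2+2)/n}$, where $v$ is the token at that position. This is injective in $v$, so a large $\tau$ separates the prefixes.

The map $\nu$ is injective, and there are at most $mT\le N$ distinct prefixes. By Lemma B.2, their hidden vectors $\phi(M\nu(z_t)+b)$ in the first block are linearly independent for a.e. $W$.

**Step 2: Isolating one example.** Choose $k$ with $\gamma_k\ne0$. Let $g$ have inner product one with the hidden vector of the full sequence $\xi_k$, and zero with that of every other prefix. Perturbing the first block's $U$ by $eg^\top$ moves the last state of sequence $k$ by $e$ and moves no other state.

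By causality, the derivative of $\Phi$ in this direction is $\gamma_kJe$. Here $J$ is the product of the final $D\nu$ and the last-position Jacobians of the $2(L-1)$ adapted residual layers.

**Step 3: Bounding the coranks.** The matrix $D\nu$ is invertible because $\epsilon>0$. It is a multiple of the identity plus a matrix of rank at most one.

A feedforward layer has Jacobian $I+\widetilde U\Lambda\widetilde M\,D\nu$ with $\Lambda$ diagonal. Up to a matrix of rank at most $2r+1$, this equals $I+U\Lambda'M$ with $\Lambda'$ diagonal. Lemma B.1 with $p=N$ bounds the layer's corank by $\sqrt N+2r+1$.

Each attention head depends on $z_T$ only through its query, key and value at position $T$. The attention Jacobian therefore has the form

$$I+\widetilde O\big(C_1\widetilde Q+C_2\widetilde K+C_3\widetilde V\big)D\nu,$$

where each $C_j$ is block diagonal with $\kappa\times\kappa$ blocks. Up to rank $4r+1$, this equals $I+O(C_1'Q+C_2'K+C_3'V)$ with $C_j'$ of the same shape. Lemma B.1 with $p=3n\kappa$ bounds the layer's corank by $\sqrt{3n\kappa}+4r+1$.

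We applied Lemma B.1 for each fixed $M$, or each fixed $(Q,K,V)$. The joint exceptional sets are projections of closed sets, hence measurable, and are null by Fubini's theorem. Coranks are subadditive under products, so $\operatorname{rank}J\ge R$ for every $\theta$. ∎

## Appendix C. Proofs of Corollary 4.6 and Theorem 4.7

Steps 1 and 2 give the saddle avoidance argument of Lee et al. (2016) in a form that needs no global Lipschitz constant. They apply to any analytic objective $E$, with update map $\mathcal G=\mathrm{id}-\eta\nabla E$.

**Step 1: Preimages of null sets are null.** Exclude the finitely many $\eta$ for which $1/\eta$ is an eigenvalue of $\nabla^2E(0)$. Then $\det D\mathcal G$ is a nonzero analytic function. So $\mathcal G$ is a local diffeomorphism outside a closed null set, which proves the claim.

**Step 2: Strict saddles attract a null set.** At a strict saddle, $D\mathcal G$ is symmetric and has an eigenvalue above one. Split the space orthogonally as $S_+\oplus S_-$. Choose $\rho>0$ so that the eigenvalues have modulus at least $1+5\rho$ on $S_+$ and at most one on $S_-$. Take an open ball around the saddle on which $D\mathcal G$ stays within $\rho$ of its value at the center, in operator norm.

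Suppose two orbits stay in the ball, and their difference satisfies $\|\Delta_+\|>\|\Delta_-\|$. After one step,

$$\|\Delta_+'\|\ge(1+3\rho)\|\Delta_+\|,\qquad\|\Delta_-'\|\le(1+2\rho)\|\Delta_+\|.$$

The inequality persists and the difference grows without bound, which is impossible. The points whose orbits stay in the ball thus lie on a Lipschitz graph over $S_-$, a null set.

Countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually stays in one of them. By Step 1, its initial point lies in a null set.

**Proof of Corollary 4.6.** A limit of gradient descent is a critical point. By Step 2, it is second-order stationary for a.e. initialization. Theorem 4.5 applies. ∎

**Proof of Theorem 4.7.** Suppose part 1 fails for some $\lambda$ and $C$. Then there is a sequence of losses, values of $\mu$, and second-order stationary points in $\{F_{\lambda,\mu}\le C\}$ with $\mu/\|\chi\|^2\to0$. Along it, $\theta$ is bounded and $\mu\|a\|\le\sqrt{2C\mu}$.

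Let $\gamma$ be a largest column of $\chi/\|\chi\|$, say column $j$. Then $c^{-1/2}\le\|\gamma\|\le1$. Stationarity gives $X\chi=-\mu a$, so

$$\|X\gamma\|\le\sqrt{2C\mu}/\|\chi\|\to0 .$$

Define $\mathcal U=(\operatorname{col}X)^\perp$ and $\mathcal S=\{v:(\partial_vX)^\top a=0\}$. Their codimensions are at most $m$ and $mc$. For unit vectors $u\in\mathcal U$ and $v\in\mathcal S$, the direction $(\tau ue_j^\top,v)$ has $\dot f=0$. By (3), for all $\tau\in\mathbb R$,

$$0\le\mu\tau^2+2\tau\|\chi\|\,u^\top(\partial_vX)\gamma+\lambda+C_0\|a\|\|\chi\|,$$

where $C_0$ bounds the second derivatives of $X$ on the bounded set of $\theta$. The discriminant is nonpositive, so

$$\big(u^\top(\partial_vX)\gamma\big)^2\le\frac{\lambda\mu}{\|\chi\|^2}+\frac{C_0\sqrt{2C\mu}}{\|\chi\|}\to0 .$$

Pass to a subsequence along which $\theta$ and $\gamma$ converge, and $\mathcal U$ and $\mathcal S$ have constant dimensions and converge. In the limit, $\gamma\ne0$ and $X\gamma=0$. Moreover, $\mathcal U$ is orthogonal to both $\operatorname{col}X$ and $D_\theta\Phi(\mathcal S)$. Inclusion (2) gives

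$$\operatorname{range}D_W\Phi\subseteq\mathcal U^\perp+D_\theta\Phi(\mathcal S^\perp).$$

The right side has dimension at most $m+mc<R$, contradicting Lemma A.2. This proves part 1.

For part 2, put $E=F_{\lambda,\mu}$. The set $\Omega=\{E\le C\}$ is compact. Take $\eta$ small enough that Step 1 applies, $\eta\|\nabla E\|\le1$ on $\Omega$, and $\eta\|\nabla^2E\|_{\rm op}\le1$ within distance one of $\Omega$. Each step then decreases $E$ by at least $\frac\eta2\|\nabla E\|^2$, so the iterates remain in $\Omega$.

A bounded gradient descent sequence with this decrease property converges when the objective is analytic (Absil et al., 2005). By Step 2, its limit is second-order stationary for a.e. initialization. ∎

## Appendix D. Proof of Theorem 4.8

For (a) and (b), we may replace $\phi$ by $\phi_\omega(h)=\phi(\omega h)/\omega$. Multiplying $W^1$ and $B^1$ by $\omega$ and dividing $a$ by $\omega$ converts one network into the other. Take $\omega\in2\pi\mathbb N$. At every integer $h$,

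$$\phi_\omega(h)=h,\qquad\phi_\omega'(h)=1,\qquad\phi_\omega''(h)=\omega/2 .$$

**Proof of (a).**

**Step 1: A critical point.** Let $H\in\mathbb R^{n\times m}$ have rows $(e_i-e_m)^\top$ for $i\le n$. It has rank $n$, and $H\mathbf 1=0$. Choose all factors $A^l,B^l$ of rank $r$, with $A^1\mathbf 1=0$ and $B^{1\top}\mathbf 1=0$. This is possible because $r<n<m$.

Choose $W$ so that $\widetilde W^1=H$ and $\widetilde W^l=I$ for $l\ge2$. Set $a=\mathbf 1$ and $y=H^\top\mathbf 1-\mathbf 1$. Then $H^l=X^l=H$ for every $l\ge1$, and $\chi=\mathbf 1$.

The gradients in $a$ and in $\widetilde W^l$ for $l\ge2$ vanish because $H\mathbf 1=0$. The gradient in $\widetilde W^1$ is $\mathbf 1\mathbf 1^\top$, which is orthogonal to every $\dot BA^1+B^1\dot A$. The point is therefore critical, with loss $m/2$.

**Step 2: Local minimality.** Regard $F$ as a function of $a$ and the products $B^lA^l$, using local coordinates on the manifolds of rank-$r$ matrices. Each error signal equals one, as does the derivative of each output with respect to each of its own hidden activations. The Hessian form is thus

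$$\mathcal Q_0+\frac\omega2\sum_{l=1}^L\|\dot H^l\|^2,\tag{5}$$

where neither $\mathcal Q_0$ nor the first variations $\dot H^l$ depend on $\omega$.

Since $X^0=I$ and $H$ has full row rank, the sum vanishes only when the head alone varies. On those directions $\mathcal Q_0=\|H^\top\dot a\|^2$, which is positive definite. By compactness of the unit sphere, (5) is positive definite for large $\omega$.

By the implicit function theorem, a local minimum with positive loss persists for all nearby $W$. It is also a local minimum in the factors, since nearby factors have nearby rank-$r$ products.

**Step 3: Zero loss is attainable.** Keep $a=\mathbf 1$ and the original upper adapters, and replace the first adapter by $\mathbf 1t^\top$ with $t\in\mathbb R^m$. The function $\phi_\omega(h)-h$ is bounded. So output $k$ is a continuous function of $t_k$ alone, equal to $\sigma t_k+O(1)$ with $\sigma=\mathbf 1^\top\widetilde W^L\cdots\widetilde W^2\mathbf 1$. For nearby $W$, the slope $\sigma$ is close to $n$. Every label can therefore be fitted. ∎

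**Proof of (b).** Let $H$ have rows $(e_i-e_m)^\top$ for $i<m$, followed by zero rows. Repeat Step 1, choosing the columns of $B^1$ in $\operatorname{col}H\cap\mathbf 1^\perp$. This space has dimension at least $m-2\ge r$.

For every $u\in\ker H^\top$, the head $\mathbf 1+u$ gives the same outputs and satisfies $B^{1\top}(\mathbf 1+u)=0$. All these points are critical and have loss $m/2$.

As in Step 2, for large $\omega$ the Hessian is positive definite in the remaining variables, namely $B^1A^1$ and the component of $a$ in $\operatorname{col}H$. By continuity this holds throughout a neighborhood. Each nearby slice of fixed $u$ is then minimized at its critical point, so the point is a local minimum. Step 3 shows that it is not global. ∎

**Proof of (c).** Take $y=e_1-e_2$ and $a=0$, so that $\chi=-y$. With $w=\xi_1-\xi_2$, let the first adapter be $-W^1ww^\top/\|w\|^2$. Then $h_1^l=h_2^l$ at every layer, so $X\chi=0$. Together with $a=0$, this makes the point critical.

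We choose the other adapters in order, starting from $S_1=\mathbb R^n$. Let $\Pi_l$ project orthogonally onto a subspace of $S_{l-1}$ of dimension $\min(r,\dim S_{l-1})$. Set

$$B^lA^l=-W^l\Pi_l,\qquad S_l=\operatorname{diag}\big(\phi'(h_1^l)\big)\widetilde W^lS_{l-1}.$$

Then $\dim S_l\le\max(0,\dim S_{l-1}-r)$, so $S_L=\{0\}$.

The two examples have identical features, so induction on $l$ gives $\partial_v(x_1^l-x_2^l)\in S_l$ for every $v$. Hence $(\partial_vX)\chi=0$, and (3) reduces to $\|X^\top\dot a\|^2\ge0$. The point is second-order stationary.

For a.e. $W$, we have $W^1w\ne0$ and the upper matrices are invertible. Since $\phi$ is injective, zero adapters give $x_1^L\ne x_2^L$. A small head along $x_1^L-x_2^L$ then has lower loss than $a=0$. The point is not global. ∎
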